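\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\en}{\epsilon_{\mathrm{norm}}}
\newcommand{\ee}{\epsilon_{\mathrm{est}}}

\title{Subsampled Hadamard Transforms without a Second Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bamberger and Krahmer showed that a subsampled Hadamard matrix with random column signs is a suboptimal Johnson-Lindenstrauss embedding into $\ell_2$ and fails altogether as an embedding into $\ell_1$. They therefore combine it with a second, dense embedding. We ask whether the fault lies with the matrix or with the norm that is applied to its output.

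The answer has a phase transition. Consider $p\ge N^2$ points in $\R^N$ and an accuracy $\epsilon$ below a fixed negative power of $\log N$. Up to logarithmic factors, the transition is at $\epsilon=(\log p)^{-1/2}$. For smaller $\epsilon$, the matrix alone reaches the optimal dimension $\Theta(\epsilon^{-2}\log p)$ in a suitable norm that does not depend on the data. For larger $\epsilon$, the best norm needs $\Theta(\epsilon^{-2}\log p\,\log N)$ rows, as long as this is polynomially smaller than $N$, and no other way of processing the output does better. For large data sets, both bounds are smaller by an unbounded factor than what is possible in $\ell_2$.
\end{abstract}

\section{Introduction}
\subsection{Johnson-Lindenstrauss Embeddings and Their Target Norms}

A Johnson-Lindenstrauss embedding (JLE) is a random linear map that nearly preserves the lengths of any $p$ given vectors. Accuracy $\epsilon$ can be reached in dimension $\mathcal O(\epsilon^{-2}\log p)$ \cite{jl}, and in general this cannot be improved \cite{ln}. Among the maps with a fast multiplication, the simplest is $RHD_\xi\in\R^{m\times N}$. Here $D_\xi$ is a diagonal matrix of independent random signs, $H$ is the orthogonal Hadamard matrix, and $R$ draws $m$ coordinates uniformly with replacement and multiplies them by $\sqrt{N/m}$.

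Bamberger and Krahmer \cite{bk} proved two negative results for this matrix. As a map into $\ell_2$ it needs $\Omega(\log p\,\log\log p\,\log\frac{N}{\log p})$ rows, unless $\log p$ is within a polylogarithmic factor of $1$ or of $N$. As a map into $\ell_1$ it is not a JLE for any number of rows. For both targets they reach the dimension $\mathcal O(\epsilon^{-2}\log p)$ with the product $GRHD_\xi$, where $G$ is dense.

The two failures differ greatly although the matrix is the same. This raises the question of how well $RHD_\xi$ does in the target norm that suits it best. When the images are stored in order to answer distance queries later, even a norm is more than one needs: any rule that recovers $\|x\|_2$ from the image of a difference vector $x$ will do. The following definition covers both situations.

\begin{definition}\label{def}
Let $A\in\R^{m\times N}$ be a random matrix. An \emph{estimator} is a Borel function $\nu:\R^m\to[0,\infty)$. It may depend measurably on the random choices in $A$ and on further randomness, but not on the data. The pair $(A,\nu)$ is a $(p,\epsilon,\eta)$-JLE if for every $E\subseteq\R^N$ with $|E|\le p$, with probability at least $1-\eta$, all $x\in E$ satisfy
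\begin{equation}\label{eq:jl}
\bigl|\nu(Ax)^2-\|x\|_2^2\bigr|\le\epsilon\|x\|_2^2 .
\end{equation}
\end{definition}

The $\ell_2$ counterexample in \cite{bk} places a data point in the kernel. No estimator can distinguish such a point from $0$, so for constant $\epsilon$ the lower bound of \cite{bk} persists. The example says nothing about the price of higher accuracy, which is our subject.

\subsection{Contributions of this Work}

Write $k=\log p$ and $L=\log N$, and let $p\ge N^2$ and $kL^{26}\le m\le N^{1-\delta}$ for a fixed $\delta>0$. We show that the best accuracy of $RHD_\xi$ is of order
\[
\sqrt{\frac km}\quad\text{if } m\ge k^2L^{17},
\qquad\qquad
\sqrt{\frac{kL}{m}}\quad\text{if } m\le \frac{k^2}{640L}.
\]
In both cases the upper bound is attained by a norm, and the lower bound holds for all estimators. The first rate is that of a dense Gaussian matrix, and no random matrix does better. For the Euclidean norm we prove the lower bound $\sqrt{kL\log k/m}$ when $k\ge L^7$, which strengthens the bound of \cite{bk} on $m$ by a factor $\epsilon^{-2}$.

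At high accuracy, the two logarithmic losses of $RHD_\xi$ thus have different origins. The factor $\log\log p$ comes from the Euclidean norm. The factor $\log N$ reflects information that is missing from the output, and it disappears once $m$ passes roughly $(\log p)^2$. From there on, a change of norm can take the place of the second embedding. Our norms are defined implicitly, but we also give estimators of the same accuracy that run in polynomial time.

\subsection{Outline}

Section~\ref{sec:back} collects notation, earlier results and standard tools. Section~\ref{sec:main} states the theorems. The two upper bounds are proved in Sections~\ref{sec:opt} and~\ref{sec:large}, and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:disc} discusses what remains open.

\section{Background and Previous Work}\label{sec:back}
\subsection{Notation and Basic Terms}

Throughout, $N=2^n$, $m\le N$, $p\ge N^2$, $k=\log p$ and $L=\log N$, with natural logarithms. We assume that $N$ is sufficiently large, depending on $\delta\in(0,1)$ where this parameter occurs. The constants $C,c$ and those in $\lesssim$ and $\mathcal O$ are absolute. An event holds \emph{with overwhelming probability} if it fails with probability $\mathcal O(e^{-2k})$. A union bound over $p$ such events costs $\mathcal O(1/p)$.

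Coordinates are indexed by $\F_2^n$. Let $\chi_j(q)=(-1)^{\ip jq}$ and $\hat x=\sum_jx_j\chi_j$. The norms $\|\cdot\|_{L_r}$ refer to the uniform probability measure on $\F_2^n$, so $\|\hat x\|_{L_2}=\|x\|_2$ and $\|\hat x\|_{L_\infty}\le\|x\|_1$. We have $\hat u\hat v=\widehat{u*v}$, where the convolution satisfies $\|u*v\|_1\le\|u\|_1\|v\|_1$. For a subspace $V\subseteq\F_2^n$, the unit vector $e_V=|V|^{-1/2}\mathbf 1_V$ satisfies $\hat e_V=|V|^{1/2}\mathbf 1_{V^\perp}$.

Let $q_1,\dots,q_m$ be the indices drawn by $R$. We write
\[
\Phi=RH,\qquad B=\Phi^T\Phi-I,\qquad \|f\|_Q^2=\frac1m\sum_{i=1}^mf(q_i)^2 .
\]
Then $(\Phi x)_i=\hat x(q_i)/\sqrt m$, the diagonal of $B$ vanishes, and $u^TBv$ is the sample mean of $\hat u\hat v$ minus its true mean.

The entrywise product is denoted by $\circ$. Let $|w|_s$ be the Euclidean norm of the $s$ entries of $w$ of largest modulus, and let $\|w\|_{(s)}=\|w\|_2+\|w\|_1/\sqrt s$. Note that
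\begin{equation}\label{eq:flat}
\|t\circ w\|_2\le s^{-1/2}|w|_s\qquad\text{if }\|t\|_2\le1\text{ and }\|t\|_\infty\le s^{-1/2}.
\end{equation}
Finally, $\psi_s$ is the odd function with $\psi_s(\tau)=\min\{\tau,2(\tau-s^{-1/2})_+\}$ for $\tau\ge0$, applied entrywise. For a unit vector $x$, the vector $\psi_s(x)$ is $s$-sparse, and $t=x-\psi_s(x)$ meets the conditions of \eqref{eq:flat}. Since $\psi_s$ is $2$-Lipschitz, unit vectors $x,x'$ satisfy
\begin{equation}\label{eq:psi}
\|\psi_s(x)-\psi_s(x')\|_2\le2|x-x'|_{2s}\le3|x-x'|_s .
\end{equation}

\subsection{Embeddings into $\ell_2$}

Improving on \cite{al}, Krahmer and Ward \cite{kw} showed that random column signs turn a matrix with the restricted isometry property (RIP) into a JLE. For $RHD_\xi$ this gives accuracy $\mathcal O(\sqrt{kL^4/m})$, and the RIP bound of Haviv and Regev \cite{hr} saves a logarithm for fixed $\epsilon$. The lower bound of \cite{bk} adapts a second moment argument over subspaces of $\F_2^n$ due to B{\l}asiok et al.\ \cite{bllmr}. Other work lowers the dimension by changing the matrix, for instance by using Kac's walk \cite{jain} or several Hadamard transforms \cite{sx}. We keep the matrix as it is.

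\subsection{Other Norms and Estimators}

Chiclana and Iwen \cite{ci} study fast embeddings into other $\ell_r$ spaces and prove a dimension lower bound for arbitrary target norms. For general sketches, the optimality of the rate $\sqrt{k/m}$ goes back to Jayram and Woodruff \cite{jw}. Norm estimation from deterministic sketches is related to their kernels in \cite{nnw}. We are not aware of earlier work that optimizes the norm or the estimator for a subsampled Hadamard matrix.

Several of our ideas have precedents. Large and small coordinates are treated separately in \cite{kw} and in streaming algorithms such as \cite{knpw}. The weights in Lemma~\ref{lem:weights} resemble the balancing weights of \cite{aiw}. The level sets in Lemma~\ref{lem:asym} follow \cite{hr}. Our main lower bound combines Le Cam's two-point method with a kernel vector of the kind that the $\ell_1$ quotient property \cite{woj} provides for Gaussian matrices.

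\subsection{Restricted Isometries and Concentration}

By \cite[Theorem 12.31]{fr}, if $0<\theta<1$ and $m\ge C\theta^{-2}sL^4$, then with probability at least $1-N^{-L^3}$ all $s$-sparse $u$ satisfy $|u^TBu|\le\theta\|u\|_2^2$. Put $\rho=L^2/\sqrt m$. Let $\G$ be the event that this bound holds with $\theta=C\rho\sqrt s$ for all $s\le2m/L^5$, and that all entries of $B$ have modulus at most $C\sqrt{L/m}$. Together with Hoeffding's inequality, the theorem gives $\mathbb P(\G)\ge1-N^{-2}$.

Sorting the entries of any $u$ by size splits it into $s$-sparse blocks whose Euclidean norms sum to at most $\|u\|_{(s)}$. Hence on $\G$, for all $s\le m/L^5$ and all vectors $u,v,w$,
\begin{gather}
|u^TBv|\lesssim\rho\sqrt s\,\|u\|_{(s)}\|v\|_{(s)},\label{eq:rip}\\
|\Phi^Tw|_s\le2\|w\|_2,\qquad \|\Phi u\|_2\le2\|u\|_{(s)},\qquad \|u\|_2\le2\|\Phi u\|_2+\|u\|_1/\sqrt s.\label{eq:rip2}
\end{gather}
The second line follows from the first because $\rho\sqrt s\le L^{-1/2}$.

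Besides the inequalities of Hoeffding and Bernstein and Gaussian concentration, we use two facts about a vector $\xi$ of independent random signs.
\begin{itemize}
\item Talagrand's inequality \cite{tal}: if $K$ is closed and convex and $\mathbb P(\xi\in K)\ge\frac12$, then $\mathbb P(\operatorname{dist}(\xi,K)>\tau)\le2e^{-\tau^2/16}$. In particular, a convex $\Lambda$-Lipschitz function $f\ge0$ satisfies $f(\xi)\lesssim\E f(\xi)+\Lambda\sqrt k$ with overwhelming probability.
\item The Hanson-Wright inequality \cite{rv}: if $M$ has zero diagonal, then $|\xi^TM\xi|\lesssim\sqrt k\|M\|_F+k\|M\|_{2\to2}$ with overwhelming probability.
\end{itemize}

\begin{lem}\label{lem:noise}
Fix $R$ such that $\G$ holds, an integer $s$ with $k\le s\le m/L^5$, and a unit vector $x_0$. With overwhelming probability, $x=D_\xi x_0$ satisfies
\begin{equation}\label{eq:noise}
|Bx|_s\le C\rho\sqrt{sL}.
\end{equation}
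Any two vectors $x,x'$ with this property satisfy
\begin{equation}\label{eq:close}
|x-x'|_s\lesssim\|\Phi x-\Phi x'\|_2+\rho\sqrt{sL}.
\end{equation}
\end{lem}

\begin{proof}
Write $x=\psi_s(x)+t$. By \eqref{eq:rip}, $|B\psi_s(x)|_s\lesssim\rho\sqrt s$. For an $s$-sparse unit vector $v$, the Rademacher sum $\ip{Bv}{t}$ has variance $\|t\circ Bv\|_2^2\lesssim\rho^2$ by \eqref{eq:flat} and \eqref{eq:rip}. Take a $\frac12$-net of the unit sphere on each support of size $s$, at most $(5N)^s$ points in total. Hoeffding's inequality and a union bound give \eqref{eq:noise}. For \eqref{eq:close}, use $x-x'=\Phi^T\Phi(x-x')-Bx+Bx'$ and \eqref{eq:rip2}.
\end{proof}

\section{Main Result}\label{sec:main}

Both of our norms come from the following observation. A set lies close to the unit sphere of some norm if each of its points has an approximate supporting hyperplane.

\begin{lem}\label{lem:norm}
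Let $Y=-Y\subseteq\R^m$. Suppose that for each $y\in Y$ there is a vector $w_y$ such that $\|y\|_2,\|w_y\|_2\le2$, $\ip{w_y}{y}\ge\frac12$, and
\[
\ip{w_y}{y'-y}\le\gamma\qquad\text{for all }y'\in Y.
\]
Then there is a norm $\nu$ on $\R^m$ with $1\le\nu\le1+2\gamma$ on $Y$.
\end{lem}

\begin{proof}
Let $\nu(u)$ be the maximum of $\|u\|_2/2$ and $\sup_{y\in Y}|\ip{w_y}{u}|/\ip{w_y}{y}$. For $y'\in Y$, the term $y=y'$ gives $\nu(y')\ge1$. The hypothesis, applied to $\pm y'$, gives the upper bound.
\end{proof}

Let $\ee$ be the infimum of all $\epsilon$ such that $(RHD_\xi,\nu)$ is a $(p,\epsilon,\frac14)$-JLE for some estimator $\nu$. Define $\en$ in the same way with $\nu$ restricted to norms, and $\epsilon_2$ with $\nu=\|\cdot\|_2$. Thus $\ee\le\en\le\epsilon_2$.

\begin{thm}\label{thm:upper}
The following bounds hold, with norms that depend only on $R$ and $p$.
\begin{enumerate}
\item[(a)] If $m\ge k^2L^{17}$, then $\en\lesssim\sqrt{k/m}$.
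\item[(b)] If $m\ge kL^{26}$, then $\en\lesssim\sqrt{kL/m}$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:lower}
Fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $k\le m\le N/2$, then $\ee\gtrsim\sqrt{k/m}$. The same holds for every random matrix in $\R^{m\times N}$.
\item[(b)] If $kL\le m\le\min\{k^2/(640L),N^{1-\delta}\}$, then $\ee\gtrsim\sqrt{\delta kL/m}$.
\item[(c)] If $k\ge L^7$ and $kL^2\le m\le N^{1-\delta}$, then $\epsilon_2\gtrsim\sqrt{\delta kL\log k/m}$.
\end{enumerate}
\end{thm}

Theorem~\ref{thm:lower}(a) is the known sketching lower bound in the setting of Definition~\ref{def}. We include it because it follows at once from our proof of (b). In terms of the embedding dimension, the results read as follows.

\begin{cor}\label{cor}
Let $\epsilon\le L^{-13}$ and $\epsilon^{-2}kL\le N^{1-\delta}$. The least $m$ for which $RHD_\xi$ is a $(p,\epsilon,\frac14)$-JLE with some norm is
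\[
\begin{cases}
\Theta(\epsilon^{-2}\log p)&\text{if }\ \epsilon\sqrt{\log p}\le(\log N)^{-9},\\[2pt]
\Theta_\delta(\epsilon^{-2}\log p\,\log N)&\text{if }\ \epsilon\sqrt{\log p}\ge\log N .
\end{cases}
\]
The same is true with arbitrary estimators in place of norms.
\end{cor}

\begin{proof}
For the upper bounds, apply Theorem~\ref{thm:upper} with $m=\lceil C\epsilon^{-2}k\rceil$ and $m=\lceil C\epsilon^{-2}kL\rceil$. For the lower bounds, apply Theorem~\ref{thm:lower}(a) and (b) with $m=\lfloor c\epsilon^{-2}k\rfloor$ and $m=\lfloor c\delta\epsilon^{-2}kL\rfloor$. This also excludes all smaller $m$, since an estimator may ignore rows.
\end{proof}

\section{Optimal Accuracy -- Proof of Theorem~\ref{thm:upper}(a)}\label{sec:opt}

In this section $m\ge k^2L^{17}$ and
\[
\gamma=\sqrt{k/m},\qquad s=\lceil kL^4\rceil,\qquad \bar s=\lceil ks\rceil .
\]
Then $\bar s\le m/L^5$, and
\begin{equation}\label{eq:par}
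\rho\sqrt s\lesssim L^4\gamma,\qquad \rho\sqrt{\bar sL}\lesssim L^{-4},\qquad \gamma\le L^{-8}.
\end{equation}
We split a signed data point into its large entries $h$, a part $z$ that behaves as if its signs were typical, and a correction $d$. Only $h$ and its interaction with $d$ cause errors above $\gamma$. The effect of $h$ varies so slowly that the curvature of the Euclidean ball absorbs it. The interaction with $d$ is removed by tilting the supporting hyperplane.

\subsection{Decomposition of a Data Point}

\begin{lem}\label{lem:dec}
Let $x_0$ be a unit vector, $x=D_\xi x_0$, $h=\psi_s(x)$ and $t=x-h$. With overwhelming probability, there is a vector $a$, depending only on $x_0$ and $\xi$, such that $d=a\circ t$ and $z=t-d$ satisfy
\begin{equation}\label{eq:dec}
\|a\|_2\lesssim\sqrt k,\qquad \|\hat z\|_{L_\infty}\lesssim\sqrt L,\qquad \|\hat z\|_{L_4}\lesssim1,\qquad \|\hat h\hat z\|_{L_2}\lesssim1 .
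\end{equation}
\end{lem}

\begin{proof}
Let $S$ be the set of coordinates where $|x_0|\ge2s^{-1/2}$, and condition on the signs in $S$. Write $h=h^0+h^1$, where $h^0$ is the part on $S$. Then $t=\xi\circ t_0$ and $h^1=\xi\circ h^1_0$ for fixed vectors $t_0,h^1_0$ that vanish on $S$, have norm at most $1$, and have entries bounded by $2s^{-1/2}$.

For $\zeta\in\R^{S^c}$ put $z=\zeta\circ t_0$ and $z^1=\zeta\circ h^1_0$. Let $K$ be the closed convex set of all $\zeta$ with
\[
\|\hat z\|_{L_\infty}\le C\sqrt L,\qquad \|\hat z\|_{L_4}\le C,\qquad\|\hat z^1\|_{L_4}\le C,\qquad\|\hat h^0\hat z\|_{L_2}\le C .
\]
For random signs $\zeta$, the values $\hat z(q)$ and $\hat z^1(q)$ are Rademacher sums of variance at most $1$. Hoeffding's and Markov's inequalities therefore give $\mathbb P(\xi|_{S^c}\in K)\ge\frac12$.

By Talagrand's inequality, with overwhelming probability some $\zeta\in K$ is within $C\sqrt k$ of $\xi|_{S^c}$. Take $a=\xi\circ(\xi-\zeta)$ on $S^c$ and $a=0$ on $S$. Then $t-a\circ t=\zeta\circ t_0$, which gives the first three bounds. Since $\|h^1-z^1\|_2\lesssim\sqrt{k/s}\le L^{-2}$, we also have
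\[
\|\hat h\hat z\|_{L_2}\le\|\hat h^0\hat z\|_{L_2}+\|\hat z^1\|_{L_4}\|\hat z\|_{L_4}+\|h^1-z^1\|_2\|\hat z\|_{L_\infty}\lesssim1 .\qedhere
\]
\end{proof}

The bound on $a$ implies
\begin{equation}\label{eq:d}
\|d\|_1\lesssim\sqrt k,\qquad \|d\|_{(s)}\lesssim\sqrt{k/s}\le L^{-2}.
\end{equation}
Hence both $\hat h\hat z$ and
\begin{equation}\label{eq:F}
F=\hat x^2-(\hat h+\hat d)^2=2\hat h\hat z+2\hat d\hat z+\hat z^2
\end{equation}
are $\mathcal O(1)$ in $L_2$ and $\mathcal O(\sqrt{sL})$ in $L_\infty$. These functions do not depend on $R$, and $ksL\le m$. Bernstein's inequality, applied to the sample means of $F$, $F^2$ and $(\hat h\hat z)^2$, shows that with overwhelming probability
\begin{equation}\label{eq:bern}
|x^TBx-(h+d)^TB(h+d)|\lesssim\gamma,\qquad \|F\|_Q\lesssim1,\qquad\|\hat h\hat z\|_Q\lesssim1 .
\end{equation}

\subsection{Reweighting the Rows}

A typical entry of $Bh$ has size $m^{-1/2}$. Among $p$ data points, however, there can be some for which $Bh$ is larger exactly where $t$ is concentrated. A small change of the row weights corrects this.

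\begin{lem}\label{lem:weights}
Fix an $s$-sparse vector $h$ and a vector $t$, both of Euclidean norm at most $1$. With overwhelming probability, either $\G$ fails or there is $\alpha\in\R^m$ such that $\beta=Bh-\Phi^T(\alpha\circ\Phi h)$ satisfies
\begin{equation}\label{eq:weights}
\|\alpha\|_2\lesssim\sqrt k,\qquad \|t\circ\beta\|_2\lesssim m^{-1/2},\qquad\|\beta\|_\infty\lesssim\sqrt{L/m}.
\end{equation}
\end{lem}

\begin{proof}
Consider the norm $\|\beta\|_t=\max\{\|t\circ\beta\|_2,\|\beta\|_\infty/\sqrt L\}$ and its dual $\|\cdot\|_t^*$. Define
\[
K=\{v:\ \|v\|_t^*\le1,\ \|\hat h\hat v\|_{L_2}\le3/\sqrt k\},\qquad \|\beta\|_K=\sup_{v\in K}\ip\beta v\le\|\beta\|_t .
\]
If $\|v\|_t^*\le1$, then $\|v\|_1\le1$, so $\|h*v\|_1\le\sqrt s\le\sqrt{\bar s/k}$. We apply \eqref{eq:rip2} with sparsity $\bar s$ to $h*v$. On $\G$, every such $v$ satisfies
\begin{equation}\label{eq:K}
v\in K\ \Longrightarrow\ \|\hat h\hat v\|_Q\le8/\sqrt k,\qquad\qquad
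\|\hat h\hat v\|_Q\le1/\sqrt k\ \Longrightarrow\ v\in K .
\end{equation}

We first bound $\|Bh\|_K$. Write $Bh=\frac1m\sum_i(X_i-\E X_i)$ with $X_i=(\hat h(q_i)\chi_j(q_i))_j$, and let $\sigma_i$ be independent random signs. Given $R$, each entry of $\frac1m\sum_i\sigma_iX_i$ is a Rademacher sum of variance $\|\Phi h\|_2^2/m$. Therefore
\begin{equation}\label{eq:rad}
\E_\sigma\Bigl\|\frac1m\sum_i\sigma_iX_i\Bigr\|_t\lesssim\|\Phi h\|_2\,m^{-1/2},
\end{equation}
and symmetrization gives $\E\|Bh\|_K\lesssim m^{-1/2}$.

Take an independent copy of the sample, marked by primes. Let $\mathcal E$ be the event that
\[
\|\hat h\|_Q^2+\|\hat h\|_{Q'}^2\le32\quad\text{and}\quad\|\hat h\hat v\|_Q^2+\|\hat h\hat v\|_{Q'}^2\le128/k\ \text{ for all }v\in K .
\]
It contains $\G\cap\G'$ and is invariant under each exchange of $q_i$ with $q_i'$. On $\mathcal E$, the convex function $\sigma\mapsto\|\frac1m\sum_i\sigma_i(X_i-X_i')\|_K$ has mean $\mathcal O(m^{-1/2})$ by \eqref{eq:rad}, and Lipschitz constant $\mathcal O((km)^{-1/2})$. The invariance and Talagrand's inequality yield
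\[
\mathbb P\bigl(\G\cap\G'\cap\{\|Bh-B'h\|_K>Cm^{-1/2}\}\bigr)\lesssim e^{-2k}.
\]
Independently of $R$, the copy satisfies $\G'$ and $\|B'h\|_K\le Cm^{-1/2}$ with probability at least $\frac12$. So with overwhelming probability, either $\G$ fails or $\|Bh\|_K\le2Cm^{-1/2}$.

Suppose that $\G$ and this bound hold. By \eqref{eq:K} and homogeneity,
\[
\ip{Bh}{v}\le2Cm^{-1/2}\bigl(\|v\|_t^*+\sqrt k\,\|\hat h\hat v\|_Q\bigr)\qquad\text{for all }v\in\R^N .
\]
Since $\ip{\Phi^T(\alpha\circ\Phi h)}{v}=\frac1m\sum_i\alpha_i\hat h(q_i)\hat v(q_i)$, the right side is the support function of the compact convex set
\[
\{\beta+\Phi^T(\alpha\circ\Phi h):\ \|\beta\|_t\le2Cm^{-1/2},\ \|\alpha\|_2\le2C\sqrt k\}.
\]
Hence this set contains $Bh$.
\end{proof}

\subsection{Construction of the Norm}

Fix $R$ such that $\G$ holds. Call a unit vector $x$, with $h=\psi_s(x)$ and $t=x-h$, \emph{regular} if it satisfies \eqref{eq:noise} for the sparsity $\bar s$ and there are $a,\alpha$ for which \eqref{eq:dec}, \eqref{eq:bern} and \eqref{eq:weights} hold, with the constants obtained above. The set of regular vectors is symmetric and depends only on $R$ and $p$.

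By Lemmas~\ref{lem:noise}, \ref{lem:dec} and~\ref{lem:weights} (the last one applied conditionally on $\xi$) and by \eqref{eq:bern}, any $p$ unit vectors satisfy the following with probability $1-\mathcal O(N^{-2})$: the event $\G$ holds and all their images under $D_\xi$ are regular. It therefore suffices to verify the hypotheses of Lemma~\ref{lem:norm}, with $C\gamma$ in place of $\gamma$, for $Y=\{\Phi x:x\text{ regular}\}$.

For $y=\Phi x$ with $x$ regular, set
\[
g=\alpha\circ\Phi h,\qquad w_y=y-g .
\]
We have $\|g\|_2\le\|\alpha\|_2\|\Phi h\|_\infty\lesssim\sqrt{\bar s/m}=o(1)$. By \eqref{eq:rip}, \eqref{eq:par} and \eqref{eq:d}, $|d^TBd|\lesssim\gamma$. So \eqref{eq:bern} gives
\begin{equation}\label{eq:length}
\|y\|_2^2=1+h^TBh+2h^TBd+\mathcal O(\gamma)=1+o(1).
\end{equation}
Thus $\|y\|_2,\|w_y\|_2\le2$ and $\ip{w_y}{y}\ge\frac12$.

Let $x'$ be another regular vector and mark its objects by primes. Then
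\begin{equation}\label{eq:T}
2\ip{w_y}{y'-y}=T(x')-T(x)-\|y-y'\|_2^2,\qquad\text{where }T(x')=\|y'\|_2^2-2\ip g{y'} .
\end{equation}
Put $u=h'-h$ and $T_0=1-h^TBh+2\ip\beta h$. Insert \eqref{eq:length} for $x'$, together with $x'=h'+d'+z'$ and $\Phi^Tg=Bh-\beta$. This gives
\begin{equation}\label{eq:expand}
T(x')-T_0=u^TB(u+2d')+2\ip\beta u-2\ip g{\Phi z'}+2\ip\beta{d'}+\mathcal O(\gamma).
\end{equation}
Let $\Delta=|x-x'|_{\bar s}$. The vector $u$ is $2s$-sparse, and $\|u\|_2\le\min\{2,3\Delta\}$ by \eqref{eq:psi}. We estimate the terms of \eqref{eq:expand} in turn.
\begin{itemize}
\item By \eqref{eq:rip} and \eqref{eq:d}, $|u^TB(u+2d')|\lesssim L^4\gamma\Delta$.
\item By \eqref{eq:weights}, $|\ip\beta u|\le\|\beta\|_\infty\|u\|_1\lesssim\sqrt{sL/m}\,\Delta\lesssim L^4\gamma\Delta$.
\item By the Cauchy-Schwarz inequality,
\[
|\ip g{\Phi z'}|\le\frac{\|\alpha\|_2}{\sqrt m}\|\hat h\hat z'\|_Q\lesssim\gamma\bigl(\|\hat h'\hat z'\|_Q+\|\hat z'\|_{L_\infty}\|\Phi u\|_2\bigr)\lesssim\gamma(1+\sqrt L\Delta).
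\]
\item We have $|\ip\beta{d'}|\lesssim\sqrt k\,\|t'\circ\beta\|_2$. Split $t=t_1+t_2$ with $t_1=\psi_{\bar s}(x)-\psi_s(x)$ and $t_2=x-\psi_{\bar s}(x)$, and split $t'$ likewise. Entrywise, $|t_1|,|t_2|\le|t|$. Since $\|t_1-t_1'\|_2\le6\Delta$ by \eqref{eq:psi},
\[
\|t_1'\circ\beta\|_2\le\|t\circ\beta\|_2+6\Delta\|\beta\|_\infty\lesssim m^{-1/2}(1+\sqrt L\Delta).
\]
For the other part, note that $\beta'-\beta=Bu+\Phi^T(g-g')$. By \eqref{eq:flat}, \eqref{eq:rip} and \eqref{eq:rip2},
\[
\|t_2'\circ\beta\|_2\le\|t'\circ\beta'\|_2+\bar s^{-1/2}\bigl(|Bu|_{\bar s}+2\|g-g'\|_2\bigr)\lesssim m^{-1/2}+\rho\Delta .
\]
Hence $|\ip\beta{d'}|\lesssim\gamma(1+L^2\Delta)$.
\end{itemize}
By \eqref{eq:close} and \eqref{eq:par}, $\Delta\lesssim\|y-y'\|_2+L^{-4}$. Altogether,
\[
|T(x')-T_0|\lesssim\gamma+L^4\gamma\|y-y'\|_2 .
\]
This also applies to $x'=x$. So \eqref{eq:T} yields
\[
2\ip{w_y}{y'-y}\le C\gamma+CL^4\gamma\|y-y'\|_2-\|y-y'\|_2^2\le C\gamma+C^2L^8\gamma^2\lesssim\gamma ,
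\]
which proves Theorem~\ref{thm:upper}(a).

\subsection{An Estimator Computable in Polynomial Time}

Suppose that we have $2m$ rows, so that the output consists of $2m$ samples of $\hat x$. We fit a control variate by sparse regression, in the spirit of \cite{lps}. Using the first $m$ samples, compute
\[
w\in\operatorname{argmin}\bigl\{\|\hat x^2-\hat w\|_Q:\ \|w\|_1\le3s\|\hat x\|_Q^2\bigr\}.
\]
Divide the other samples into $\lceil16k\rceil$ groups of equal size, and take the median of the group means of $\hat x^2-\hat w$. Add the true mean of $\hat w$, which is the entry of $w$ at $0\in\F_2^n$. The positive part of the sum is our estimate of $\|x\|_2^2$.

The procedure respects scaling, so let $x$ be a unit vector that is regular for the first $m$ rows. By \eqref{eq:d} and \eqref{eq:length}, $w_*=(h+d)*(h+d)$ is feasible. By \eqref{eq:F} and \eqref{eq:bern}, $\|\Phi(w-w_*)\|_2\le2\|F\|_Q\lesssim1$. Now \eqref{eq:rip2} with sparsity $\lfloor m/L^5\rfloor$ gives $\|w-w_*\|_2\lesssim1+s\sqrt{L^5/m}\lesssim1$, and hence $\|\hat x^2-\hat w\|_{L_2}\lesssim1$. By Chebyshev's inequality, each group mean has error $\mathcal O(\gamma)$ with probability at least $\frac34$. So the median has error $\mathcal O(\gamma)$ with overwhelming probability.

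\section{Large Data Sets -- Proof of Theorem~\ref{thm:upper}(b)}\label{sec:large}

In this section $m\ge kL^{26}$ and
\[
\gamma=\sqrt{kL/m},\qquad s_0=\lceil kL^4\rceil,\qquad s=s_0\lceil L^5\rceil .
\]
Then $s\le m/L^5$, $\rho\sqrt s\lesssim L^6\gamma$ and $\gamma\le L^{-25/2}$. There may now be too few rows for reweighting. Instead we bound the interaction between large and small entries uniformly.

\subsection{Vectors of Different Sparsities}

If one vector in \eqref{eq:rip} is much sparser than the other, the factor $L^2$ in $\rho$ can be reduced to $\sqrt L$.

\begin{lem}\label{lem:asym}
Let $U$ be the set of $s_0$-sparse vectors of norm at most $1$. Then
\[
\E\sup_{u\in U}s^{-1/2}|Bu|_s\lesssim\sqrt{L/m}.
\]
\end{lem}

\begin{proof}
Write $[X]=s^{-1/2}|X|_s$, so that $[X]\le\|X\|_\infty$. Let $g\in\R^m$ be a standard Gaussian vector and $X(y)=\Phi^T(g\circ y)$. By symmetrization it suffices to bound $\E\sup_{u\in U}[X(\Phi u)]$. The supremum is at most $\sqrt{s_0}\|g\|_1/m$, so the complement of $\G$ contributes at most $1/N$. Fix $R$ such that $\G$ holds. Then $\|\Phi u\|_2\le2$ on $U$. Each entry of $X(y)$ is Gaussian with variance $\|y\|_2^2/m$. By \eqref{eq:rip2}, the map $g\mapsto X(y)$ is $2s^{-1/2}\|y\|_\infty$-Lipschitz from $\ell_2$ to $[\,\cdot\,]$.

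\emph{Level sets.} Put $r_l=2^{-l}\sqrt{s_0/m}$ for $0\le l\le n$. Each $u\in U$ is the mean of a random vector that is either $0$ or $\pm\sqrt{s_0}$ times a standard basis vector. By Hoeffding's inequality, some average $u^l$ of $\lceil C4^lL\rceil$ such vectors satisfies $\|\Phi u-\Phi u^l\|_\infty\le r_l$ (Maurey's method). Write $y=\Phi u$, $y^l=\Phi u^l$ for $l\ge1$, and $y^0=0$. As $u$ varies, the tuple $(y^1,\dots,y^l)$ takes at most $\exp(C4^lL^2)$ values. It determines
\[
I_l=I_{l-1}\cup\{i:|y_i^l|\ge Lr_l\},\qquad a^l=y^l\circ\mathbf 1_{I_l\setminus I_{l-1}},\qquad b^l=(y^l-y^{l-1})\circ\mathbf 1_{I_{l-1}},
\]
where $I_0=\emptyset$. Then $y=\sum_{l=1}^n(a^l+b^l)+y^*$ with $\|y^*\|_\infty\le(L+1)r_n$. On $I_l$ we have $|y_i|\ge(L-1)r_l$, and outside $I_{l-1}$ we have $|y_i^l|\le(2L+3)r_l$. Consequently,
\begin{equation}\label{eq:levels}
\|a^l\|_\infty\lesssim Lr_l,\qquad\sum_l\|a^l\|_2^2\lesssim1,\qquad\|b^l\|_\infty\le3r_l,\qquad\|b^l\|_2\lesssim1/L .
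\end{equation}

\emph{The terms $y^*$ and $b^l$.} We have $\E\sup_u[X(y^*)]\lesssim Lr_n\sqrt{m/s}\le L/N$. For a fixed $b^l$, $\E[X(b^l)]\lesssim L^{-1}\sqrt{L/m}$. Gaussian concentration and a union bound over the tuples give
\[
\E\sup_u[X(b^l)]\lesssim L^{-1}\sqrt{L/m}+2^lL\,r_ls^{-1/2}\lesssim L^{-1}\sqrt{L/m}.
\]
The sum over the $n\lesssim L$ levels is $\mathcal O(\sqrt{L/m})$.

\emph{The terms $a^l$.} The triangle inequality would lose a factor here. We use a potential under which the variances of the levels add up. With $\theta=\sqrt{mL}$, let
\[
\Psi(X)=\inf_{Z\in\R^N}\Bigl\{\frac1\theta\log\sum_j2\cosh\bigl(\theta(X_j-Z_j)\bigr)+[Z]\Bigr\}.
\]
Then $[X]\le\Psi(X)$, $\Psi(0)\lesssim\sqrt{L/m}$ and $|\Psi(X)-\Psi(X')|\le[X-X']$. For fixed $X_0$ and $a$, Jensen's inequality, applied for each $Z$, gives
\[
\E\Psi(X_0+X(a))\le\Psi(X_0)+\frac{\theta\|a\|_2^2}{2m}.
\]
Fix a tuple and let $S_l=X(a^1+\dots+a^l)$. The supports of the $a^l$ are disjoint, so $X(a^l)$ is independent of $S_{l-1}$. Hence
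\[
\Psi(S_l)\le\Psi(S_{l-1})+\frac{\theta\|a^l\|_2^2}{2m}+D_l,\qquad D_l=\Psi(S_l)-\E[\Psi(S_l)\mid S_{l-1}].
\]
By Gaussian concentration, applied conditionally, $D_l$ is subgaussian with parameter $\mathcal O(Lr_ls^{-1/2})$. The expectation of its maximum over all tuples is therefore $\mathcal O(L^2\sqrt{s_0/(sm)})$. Summing over $l$ and using \eqref{eq:levels} and $s\ge s_0L^5$, we obtain
\[
\E\sup_u[S_n]\lesssim\sqrt{L/m}+\theta/m+L^3\sqrt{s_0/(sm)}\lesssim\sqrt{L/m}.\qedhere
\]
\end{proof}

\subsection{Construction of the Norm}

With probability at least $0.9$, both $\G$ and $\sup_{u\in U}|Bu|_s\le C\sqrt{sL/m}$ hold. Fix such an $R$. In this section, call a unit vector $x$ \emph{regular} if it satisfies \eqref{eq:noise} and, with $h=\psi_s(x)$,
\begin{equation}\label{eq:reg}
|x^TBx-h^TBh|\le C\gamma .
\end{equation}

We claim that $x=D_\xi x_0$ is regular with overwhelming probability for every unit vector $x_0$. By Lemma~\ref{lem:noise}, only \eqref{eq:reg} needs proof. Split $x=x^0+x^1$, where $x^0\in U$ consists of the entries of modulus greater than $s_0^{-1/2}$. Then $h=x^0+h^1$ with $h^1=\psi_s(x^1)$. With $t=x^1-h^1$,
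\[
x^TBx-h^TBh=2\ip{Bx^0}{t}+(x^1)^TBx^1-(h^1)^TBh^1 .
\]
Given $x^0$, the first term is a Rademacher sum. By \eqref{eq:flat} its variance is at most $4|Bx^0|_s^2/s\lesssim L/m$, so it is $\mathcal O(\gamma)$ with overwhelming probability.

Each of the other terms has the form $\xi^TM\xi$ with $M=\operatorname{diag}(v)B\operatorname{diag}(v)$, where $v$ is fixed, $\|v\|_2\le1$ and $\|v\|_\infty\le s_0^{-1/2}$. The bound on the entries of $B$ gives $\|M\|_F\lesssim\sqrt{L/m}$. Since $\|v\circ a\|_{(s_0)}\le2s_0^{-1/2}\|a\|_2$ for every $a$, \eqref{eq:rip} gives $\|M\|_{2\to2}\lesssim\rho s_0^{-1/2}\le(km)^{-1/2}$. The Hanson-Wright inequality now proves the claim.

Let $x,x'$ be regular, $y=\Phi x$ and $y'=\Phi x'$. Then $\|y\|_2^2=1+\mathcal O(L^6\gamma)=1+o(1)$. By \eqref{eq:psi} and \eqref{eq:close}, $\|h-h'\|_2\lesssim\|y-y'\|_2+L^{13/2}\gamma$. Using \eqref{eq:reg} and \eqref{eq:rip}, we get
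\begin{align*}
2\ip y{y'-y}&=(h'-h)^TB(h'+h)+\mathcal O(\gamma)-\|y-y'\|_2^2\\
&\le CL^6\gamma\bigl(\|y-y'\|_2+L^{13/2}\gamma\bigr)+C\gamma-\|y-y'\|_2^2\lesssim\gamma .
\end{align*}
Lemma~\ref{lem:norm} with $w_y=y$ and a union bound over the data prove Theorem~\ref{thm:upper}(b).

\subsection{An Estimator Computable with Two Fast Transforms}

Set $\nu(0)=0$, and for $y\ne0$ let
\[
\tilde x=\Phi^Ty/\|y\|_2,\qquad u=\psi_s(\tilde x),\qquad \nu(y)^2=\|y\|_2^2\,\bigl(1+\|u\|_2^2-\|\Phi u\|_2^2\bigr)_+ .
\]
This takes $\mathcal O(N\log N)$ operations. If $y=\Phi x$ with $x$ regular, then $\tilde x=(x+Bx)/\|y\|_2$, so $|\tilde x-x|_s\lesssim L^{13/2}\gamma$. In particular $|\tilde x|_{2s}<\sqrt2$. Hence $u$ is $2s$-sparse and $\|u-h\|_2\lesssim L^{13/2}\gamma$. By \eqref{eq:rip}, $u^TBu=h^TBh+\mathcal O(\gamma)$. Since $(h^TBh)^2\lesssim L^{12}\gamma^2\le\gamma$, it follows that
\[
\nu(y)^2=\bigl(1+h^TBh+\mathcal O(\gamma)\bigr)\bigl(1-h^TBh+\mathcal O(\gamma)\bigr)=1+\mathcal O(\gamma).
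\]

\section{Lower Bounds -- Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\subsection{A Criterion for Arbitrary Estimators}

If $Av=Ah$, then a change in the coefficient of $h$ can be hidden by shifting a Gaussian background along $v$. The variances of the background may be adapted to $v$, provided that the data set has room for all the choices that might be needed.

\begin{lem}\label{lem:two}
Let $A$ be a random matrix and $W\ge k$. Let $\mathcal F$ be a fixed family of at most $\sqrt p$ pairs $(h,w)$, where $h$ is a unit vector and $w$ is a probability vector with positive entries. Suppose that with probability at least $\frac12$ there are $(h,w)\in\mathcal F$ and $v\in\R^N$ with
\begin{equation}\label{eq:two}
Av=Ah,\qquad\ip hv\le\tfrac12,\qquad\sum_jv_j^2/w_j\le W .
\end{equation}
Then $(A,\nu)$ is not a $(p,\frac1{40}\sqrt{k/W},\frac14)$-JLE for any estimator $\nu$.
\end{lem}

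\begin{proof}
Put $\theta=\frac12\sqrt{k/W}$ and $\epsilon=\theta/20$. Fix an outcome of $(A,\nu)$ for which \eqref{eq:two} holds, and call a vector \emph{bad} if it violates \eqref{eq:jl}. Let $g\sim N(0,\operatorname{diag}(w))$, $x=h+g$ and $x'=x+\theta(h-v)$. Then $Ax=Ax'$.

Since $\E\|x\|_2^2=2$, with probability at least $\frac14$ we have both $\|x\|_2^2\le8$ and $\ip g{h-v}\ge0$. In this case $\|x'\|_2^2\ge\|x\|_2^2+\theta$, so $(1-\epsilon)\|x'\|_2^2>(1+\epsilon)\|x\|_2^2$, and one of $x,x'$ is bad. Thus $x$ or $x'$ is bad with probability at least $\frac18$.

The density of $x'=(1+\theta)h+g-\theta v$ with respect to the law of $(1+\theta)h+g$ has second moment $\exp(\theta^2\sum_jv_j^2/w_j)\le p^{1/4}$. By the Cauchy-Schwarz inequality, one of the random vectors $h+g$ and $(1+\theta)h+g$ is therefore bad with probability at least $p^{-1/4}/64$. Their laws depend only on $(h,w)$.

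Let $E$ consist of $\lfloor\sqrt p/2\rfloor$ independent copies of both vectors for each pair in $\mathcal F$, drawn independently of $(A,\nu)$. Then $|E|\le p$, and $E$ contains a bad vector with probability at least $\frac12-o(1)>\frac14$. By Fubini's theorem, the same holds for some fixed $E$.
\end{proof}

For Theorem~\ref{thm:lower}(a), let $\mathcal F$ pair each of the $N\le\sqrt p$ standard basis vectors with the uniform $w$. The orthogonal projection $\Pi$ onto the row space of $A$ has trace at most $m$, so some basis vector $h$ satisfies $\ip h{\Pi h}=\|\Pi h\|_2^2\le m/N$. Then \eqref{eq:two} holds with $v=\Pi h$ and $W=m$.

\subsection{The Factor $\log N$ for Arbitrary Estimators}

We turn to Theorem~\ref{thm:lower}(b). Fix a subspace $V\subseteq\F_2^n$ of size $s\in(k/8,k/4]$. A vector that is constant on the cosets of $V$ is seen only by the rows in
\[
I=\{i:q_i\in V^\perp\}.
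\]
There are about $m/k$ of them, so they can be described by about $mL/k$ bits. When this is less than $k$, the data set can anticipate all their values. This is the origin of the threshold $m\approx k^2$.

Put $m'=10m/s$ and $\lambda=\sqrt{\delta L/(4m')}$. Since $m\ge kL$, we have $\lambda<1$. With probability at least $0.9$, $|I|\le m'$. Condition on such an $I$. The points $q_i$, $i\in I$, are then independent and uniform on $V^\perp$. Define $a\in\R^N$ by $a_j=0$ for $j\in V$ and by the Riesz product
\[
a_j=\frac{\sqrt s}{\lambda(N-s)}\,\pi_j,\qquad\pi_j=\prod_{i\in I}\bigl(1+\lambda\chi_j(q_i)\bigr)\qquad\text{for }j\notin V .
\]
This vector is nonnegative and constant on the cosets of $V$, so $\hat a$ vanishes outside $V^\perp$.

For $j\notin V$, the vector $(\chi_j(q_i))_{i\in I}$ is uniform on $\{\pm1\}^I$. For different nontrivial cosets these vectors are pairwise independent, because two distinct nonzero functionals on $V^\perp$ are linearly independent over $\F_2$. For $j\notin V$ and $i\in I$ we find
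\[
\E\pi_j=1,\qquad\E[\pi_j\chi_j(q_i)]=\lambda,\qquad\E\pi_j^2\le(1+\lambda^2)^{m'}\le N^{\delta/4}.
\]
Hence $\E\|a\|_1=\sqrt s/\lambda$. Moreover, $\hat a(q_i)$ is $\sqrt s/\lambda$ times the average of $\pi_j\chi_j(q_i)$ over the $N/s-1$ nontrivial cosets. So it has mean $\sqrt s=\hat e_V(q_i)$ and variance at most $s\lambda^{-2}N^{\delta/4}/(N/s-1)$.

Define $b\in\R^N$ by $\hat b=\hat e_V-\hat a$ on $\{q_1,\dots,q_m\}$ and $\hat b=0$ elsewhere. Then $\Phi(a+b)=\Phi e_V$. By Parseval's identity and $m\le N^{1-\delta}$,
\[
\E\,N\|b\|_2^2\le\frac s{\lambda^2}\cdot\frac{m'N^{\delta/4}}{N/s-1}\le\frac s{\lambda^2}\cdot20N^{-3\delta/4}.
\]
By Markov's inequality, with total probability at least $\frac12$ we have
\[
|I|\le m',\qquad\|a\|_1^2\le100\,s/\lambda^2,\qquad N\|b\|_2^2\le s/\lambda^2=\frac{40m}{\delta L}.
\]
On this event choose
\[
h=D_\xi e_V,\qquad v=D_\xi(a+b),\qquad w_j=\frac{a_j}{2\|a\|_1}+\frac1{2N}.
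\]
Then $RHD_\xi v=RHD_\xi h$ and $\ip hv=\ip{e_V}{b}\le\|b\|_2\le\frac12$. Furthermore,
\[
\sum_jv_j^2/w_j\le4\|a\|_1^2+4N\|b\|_2^2\le W:=404\cdot\frac{40m}{\delta L},
\]
and $W\ge k$.

It remains to count the pairs $(h,w)$ that can occur. There are $2^s\le p^{1/4}$ vectors $h$. The vector $w$ is determined by a list of at most $m'\le80m/k$ elements of $\F_2^n$. The number of such lists is at most $\exp(160mL/k)\le p^{1/4}$, because $m\le k^2/(640L)$. Lemma~\ref{lem:two} now proves Theorem~\ref{thm:lower}(b).

\subsection{The Factor $\log\log p$ for the Euclidean Norm}

For Theorem~\ref{thm:lower}(c) we use the data set of \cite{bk}. The arguments in \cite{bllmr,bk} look for a subspace that contains no sample point. We look for one that contains slightly too many, by applying the second moment method to an exponential weight.

Choose $s=2^r\in(k/4,k/2]$, so that $r\le(1-\delta)n$. Let $E$ consist of all sign changes of the vectors $e_V$ with $\dim V=r$. Since $k\ge L^7$, we have $|E|\le2^s2^{rn}\le p$. For every $\xi$, the set $D_\xi E$ contains all the vectors $e_V$, and
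\[
\|\Phi e_V\|_2^2=\frac smX_V,\qquad X_V=\#\{i:q_i\in V^\perp\}.
\]
Put $\kappa=\delta rn/10$ and $\lambda=\sqrt{\kappa s/m}$. The assumption $m\ge kL^2$ gives $\lambda\le\frac12$. The variables
\[
Y_V=(1+\lambda)^{X_V}(1+\lambda/s)^{-m}
\]
have mean $1$. As $V^\perp\cap V'^\perp$ has density $|V\cap V'|/s^2$,
\[
\E[Y_VY_{V'}]=\left(\frac{1+2\lambda/s+\lambda^2|V\cap V'|/s^2}{(1+\lambda/s)^2}\right)^m\le\exp\bigl(\kappa|V\cap V'|/s\bigr).
\]

Let $l=\lceil3\log_2n\rceil$. For large $N$, $l\le\min\{r/2,\delta n/2\}$. The space $V$ has at most $4\cdot2^{l(r-l)}$ subspaces of dimension $r-l$, and a uniformly random $V'$ contains a given one with probability at most $2^{-(r-l)(n-r)}$. Hence $|V\cap V'|\le s/n^3$ for all pairs except a fraction of at most
\[
4\cdot2^{-(r-l)(n-r-l)}\le4\cdot2^{-\delta rn/4}.
\]
The average $\bar Y$ of all $Y_V$ therefore satisfies
\[
\E\bar Y^2\le e^{\kappa/n^3}+4\cdot2^{-\delta rn/4}e^\kappa=1+o(1).
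\]
By Chebyshev's inequality, with probability $1-o(1)$ some $V$ has $Y_V\ge\frac12$. Take logarithms and use $\log(1+\lambda)\le\lambda(1-\lambda/3)$ and $\log(1+\tau)\ge\tau-\tau^2/2$. Since $s/(m\lambda)=\lambda/\kappa$ and both $s$ and $\kappa$ are large, this gives
\[
\|\Phi e_V\|_2^2\ge\frac{1-\lambda/(2s)-\lambda/\kappa}{1-\lambda/3}\ge1+\frac\lambda4 .
\]
Thus $\epsilon_2\ge\lambda/4\gtrsim\sqrt{\delta kL\log k/m}$, and the proof of Theorem~\ref{thm:lower} is complete.

\section{Discussion}\label{sec:disc}

We have determined how accurately the output of $RHD_\xi$ encodes the lengths of $p$ vectors, on both sides of a transition near $m=(\log p)^2$. Above it, the matrix is as good as a Gaussian one once the target norm is chosen appropriately. Below it, the number of rows must be larger by a factor of order $\log N$.

The lower bound also applies to the composition $GRHD_\xi$ of \cite{bk}, since $y\mapsto\|Gy\|_2$ and $y\mapsto\|Gy\|_1$ are estimators. In the second case of Corollary~\ref{cor}, its intermediate dimension must be $\Omega_\delta(\epsilon^{-2}\log p\,\log N)$ for every $G$ that is independent of the data, even if $G$ is chosen with knowledge of $R$ and $\xi$. Under the hypotheses of the corollary, this case includes all data sets with $\log p\ge\sqrt N$, the range that motivated \cite{bk}.

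Some questions remain. For $k^2/(640L)<m<k^2L^{17}$ our upper and lower bounds do not match, and we do not know the shape of the transition. We have not optimized the powers of $\log N$, so the results are asymptotic in nature. Finally, our norms are not known to be computable in polynomial time, and our efficient estimators are not known to be convex. A norm with both properties would allow convex optimization to be carried out directly on the embedded data.

\end{document}
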